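# Implicit Smoothing by the Joint Binary Cross Entropy Loss: Minimax Density Rates for Infinitely Wide Networks with a Label-Smoothing Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep distribution regression estimates a conditional density by cutting the response range into $m$ bins and training a softmax network with the joint binary cross entropy (JBCE) loss. The architecture ignores the order of the bins, and no roughness penalty is used. We show that the loss supplies the smoothing. We study an infinitely wide network trained by early-stopped gradient flow, with label smoothing during a vanishing initial fraction of training. Suppose that the covariates have a smooth positive density on a sphere, and that the conditional density on $[0,1]$ is bounded away from zero and has mixed smoothness $r>3/2$. Then the integrated squared error is $O_P(n^{-2r/(2r+\gamma)}+m^{-2})$ uniformly in $m$, where $\gamma<1$ is determined by the network's kernel. The first term is the local minimax rate, and the stopping time does not depend on $m$. In contrast, at each such non-uniform density, every classifier that treats the bins as unordered has error at least of order $m^{-2}+\min(1,m/n)$ with probability at least $1/7$. No choice of $m$ lets such a classifier beat $n^{-2/3}$.

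## 1 Introduction

Many forecasting problems call for the whole conditional distribution of a response. A convenient route is to bin the response and hand the resulting labels to a classifier. Li, Bondell and Reich (2019) developed this idea for neural networks and proposed the JBCE loss, which adds up binary cross entropies over all cut-points. In their experiments the multinomial loss needed a carefully tuned number of bins, whereas the JBCE loss remained stable as bins were added.

Their theory left two questions open. It gives density consistency under bias and variance conditions on the classifier, and they did not know whether deep learning meets these conditions. It also requires the number of bins to be $o(n)$, whichever loss is used. This restriction looks unavoidable. Without covariates both losses are optimized by the raw histogram, which is useless as a density estimate when $m\gg n$. In that case, any advantage of JBCE must come from the path that training takes.

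Several lines of work bear on these questions. Rates for networks that minimize an empirical risk are available for class probabilities [Bos and Schmidt-Hieber (2022), Yara and Terada (2024)] and for conditional distribution functions [Madrid Padilla et al. (2025), Ren et al. (2026)]. Chai et al. (2026) pass from distribution functions to densities by kernel smoothing, with a loss in the rate. Minimax conditional density estimation by other methods is well studied [Bilodeau et al. (2023)], and neighboring bins can be tied together by an explicit penalty [Tansey et al. (2016)]. Early stopping is known to be optimal for kernel least squares [Raskutti et al. (2014)]. Its extensions to nonlinear inverse problems in Hanke et al. (1995) and Abhishake et al. (2024) are local and assume a tangential cone condition, and their rates stop improving at source exponent $1/2$. None of these results covers JBCE training, which is nonconvex in the logits and increasingly ill-conditioned as $m$ grows.

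We answer both questions for infinitely wide networks, covariates on a sphere, and smooth positive densities. Started from zero logits with a short label-smoothing warm-up, gradient flow on the JBCE loss attains the minimax rate for the density, up to the binning error $m^{-2}$. The bound contains no cost for adding bins. We also show that every classifier that ignores the bin order is polynomially slower, even with the best number of bins.

Section 2 defines the estimator and explains the source of the smoothing. Section 3 gives its rate and a matching lower bound. Section 4 treats unordered classifiers, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Distribution Estimation by Gradient Flow

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb S^d\times[0,1]$, with conditional density $f(y|x)$. The cut-points $c_j=j/m$ divide $[0,1]$ into $m\ge2$ bins, and $J_i$ is the bin containing $Y_i$.

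We identify $u\in\mathbb R^m$ with a step function on $[0,1]$. We write $\langle u\rangle=m^{-1}\sum_ju_j$ and $(Su)_j=m^{-1}\sum_{i\le j}u_i$, and call $u$ *centered* if $\langle u\rangle=0$. The step function of bin averages of $f$ is denoted by $\bar f$. The error of an estimator is
$$\mathrm{ISE}(\hat f)=\iint\{\hat f(y|x)-f(y|x)\}^2\,dy\,dP_X(x).$$

### 2.1 Loss Functions

Logits $z\in\mathbb R^m$ define the density $p=e^z/\langle e^z\rangle$ and the distribution function $F=Sp$. A label is also represented by a step density $q$, with $Q=Sq$. The label $q^i$ of observation $i$ equals $m$ on bin $J_i$ and zero elsewhere.

#### 2.1.1 Multinomial Loss

The multinomial loss $-\langle q\log p\rangle$ has gradient $(p-q)/m$ in $z$. Smooth and rough components of the residual enter with the same weight.

#### 2.1.2 Joint Binary Cross Entropy Loss

The JBCE loss is
$$\ell(z;q)=-\sum_{j=1}^{m-1}\{Q_j\log F_j+(1-Q_j)\log(1-F_j)\}.$$
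Let $\varphi_0,\dots,\varphi_{m-1}$ be the orthonormal polynomials of the uniform distribution on $\{1,\dots,m\}$. At $z=0$, the gradient multiplies the $\varphi_k$ component of $p-q$ by exactly $1/\{k(k+1)\}$, for every $m$ (Lemma 1). Rough components are therefore fitted slowly, at a speed that does not depend on the number of bins.

This spectrum is classical: it belongs to the Anderson–Darling statistic [Anderson and Darling (1952); see Choulakian et al. (1994) for grouped data]. Our task is to show that its effect persists along the nonlinear, noisy training path, far from $z=0$.

### 2.2 Training with a Warm-Up

In the infinite-width limit, the outputs of a fully connected network follow a kernel gradient flow, with one tangent kernel $K$ shared by all outputs [Jacot et al. (2018)]. We take this limit, with zero initial output, as our model:
$$\partial_tz_t(x)=-\frac1n\sum_{i=1}^nK(x,X_i)\,\nabla\ell\big(z_t(X_i);\,1-s(t)+s(t)q^i\big),\qquad z_0=0. \tag{1}$$
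Here $s(t)=\min(1,t/t_0)$. Before time $t_0$ the labels are mixed with the uniform distribution, which conveys nothing about bin order. After $t_0$ the loss is the unmodified JBCE. Label smoothing is due to Szegedy et al. (2016), and switching it off during training was studied by Xu et al. (2020).

For fixed $m$ the gradient is smooth and bounded, so (1) has a global solution. The estimator $\hat f_T$ is the softmax output $e^{z_T}/\langle e^{z_T}\rangle$, with no post-processing.

## 3 Density Estimation Rates

Expand a function of $(x,y)$ in spherical harmonics of degree $l$ and Legendre polynomials of degree $k$. For $L,N\in\{1,2,4,\dots\}$, let $\Delta_{L,N}$ project onto the block $L\le l+1<2L$, $N\le k+1<2N$. With $\kappa$ as in condition (ii) below, define
$$|u|_\theta=\sum_{L,N}w_{L,N}^{\theta}\,\|\Delta_{L,N}u\|,\qquad w_{L,N}=L^{2\kappa}N^2,$$
where $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. For functions of $(x,j)$ we use the $\varphi_k$ in place of the Legendre polynomials.

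The norm $|\cdot|_r$ is a mixed Besov norm, measuring $2\kappa r$ derivatives in $x$ jointly with $2r$ derivatives in $y$. It is finite for every $C^\infty$ function on $\mathbb S^d\times[0,1]$, with no boundary conditions.

**Theorem 1.** *Assume the following conditions.*

*(i) $X$ has a positive $C^\infty$ density $g$ on $\mathbb S^d$.*

*(ii) $K$ is a continuous dot-product kernel whose eigenvalue on harmonics of degree $l$ is of exact order $(1+l)^{-2\kappa}$, where $\kappa>d/2$ and $\kappa\ne d$. Put $\gamma=\max\{d/(2\kappa),1/2\}$.*

*(iii) $f_0$ is a conditional density bounded away from zero, with $|f_0|_r<\infty$ for some $r>3/2$.*

*Then there are $\varepsilon>0$, $t_*\ge1$ and, for each $\alpha\in(0,1)$, a constant $C_\alpha$ with the following property. Let $f$ be any conditional density with $|f-f_0|_r\le\varepsilon$. Let $m\ge2$, $t_*\le t_0\le T^{1/4}$ and $T\le\sqrt n/C_\alpha$. With probability at least $1-\alpha$,*
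$$\mathrm{ISE}(\hat f_T)\le C_\alpha\Big(T^{-2r}+\frac{T^\gamma}{n}+\frac{T^4}{n^2}+\frac1{m^2}\Big). \tag{2}$$
*In particular, for $T=n^{1/(2r+\gamma)}$ and $t_0=T^{1/4}$,*
$$\mathrm{ISE}(\hat f_T)=O_P\big(n^{-2r/(2r+\gamma)}+m^{-2}\big),$$
*uniformly over these $f$ and over all $m\ge2$.*

*If the flow instead starts from nonrandom logits whose softmax $p_0$ satisfies $|p_0-\bar f_0|_r\le\varepsilon$, then (2) holds without a warm-up, that is, with $s\equiv1$, for $1\le T\le\sqrt n/C_\alpha$.*

The flow (1) does not use $f_0$, and $f_0$ may be far from uniform. Taking $f=f_0$ gives the rate at every density satisfying (iii). The neighborhood serves to make the bound uniform, and on every such neighborhood the rate is optimal.

**Theorem 2.** *Assume (i)–(iii) and let $\varepsilon>0$. There is $c>0$ such that, for all large $n$ and every estimator $\hat f$, some conditional density $f$ with $|f-f_0|_r\le\varepsilon$ satisfies*
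$$P\{\mathrm{ISE}(\hat f)\ge c\,n^{-2r/(2r+\gamma)}\}\ge1/7.$$

Thus every $m\ge\sqrt n$ gives the optimal rate, including values for which almost all bins are empty. Theorem 1 also shows that the estimated bin probabilities have mean squared error $o_P(m^{-2})$, averaged over bins and covariates, whenever $m\to\infty$. This is an averaged, in-probability form of the bias and variance conditions that Li et al. (2019) left open.

As an example, consider a fully connected ReLU network of any depth with bias terms. Its tangent kernel on $\mathbb S^d$ has the same reproducing kernel Hilbert space as the Laplace kernel [Chen and Xu (2021), Theorem 1]. The eigenvalues of that kernel are of order $(1+l)^{-(d+1)}$ [Geifman et al. (2020)]. So (ii) holds for $d\ge2$, with $\kappa=(d+1)/2$ and $\gamma=d/(d+1)$. Writing $\sigma=(d+1)r$ for the smoothness in $x$, we obtain
$$\mathrm{ISE}(\hat f_T)=O_P\big(n^{-2\sigma/(2\sigma+d)}+m^{-2}\big).$$
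Over this class, the network learns the whole conditional density at the rate for a single $\sigma$-smooth regression function.

## 4 Comparison with Unordered Classification

Consider a possibly randomized procedure that maps the data $(X_i,J_i)_{i\le n}$ to a step function $\hat f(\cdot|x)\in\mathbb R^m$. Call it *order-blind* if permuting the $m$ class labels permutes its output in the same way, in distribution.

This covers the flow (1) with the multinomial loss in place of JBCE. It also covers finite networks trained with the multinomial loss from an exchangeable output initialization, with or without dropout or weight decay, and forests that treat the classes symmetrically.

**Theorem 3.** *Assume (i), and let $f\not\equiv1$ satisfy (iii). There is $c>0$ such that, for all $n\ge1$, all $m\ge2$ and every order-blind procedure, with probability at least $1/7$,*
$$\mathrm{ISE}(\hat f)\ge c\Big\{\frac1{m^2}+\min\Big(1,\frac mn\Big)\Big\}\ge c\,n^{-2/3}.$$

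This bound holds at each fixed density, not only in the worst case. It shows that the conditions $m\to\infty$ and $m/n\to0$ of Li et al. (2019) are necessary for the consistency of order-blind classifiers.

The exponent in Theorem 1 always exceeds $3/4$ and tends to one as $r$ grows. In (1), the kernel, the initialization and the warm-up are all symmetric in the labels. The polynomial gap between Theorems 1 and 3 is therefore produced by the loss.

## 5 Discussion

Under the multinomial loss, the number of bins is the smoothing parameter in the response. Under the JBCE loss, in the setting of Theorem 1, the training time smooths in both $x$ and $y$, and the bins only set the numerical resolution. Since the underlying basis is polynomial, no boundary correction is needed at any smoothness $r>3/2$.

The upper bound has restrictions. It concerns gradient flow at infinite width, so it gives no finite-width guarantee and does not describe feature learning. Its constants are only locally uniform in the density. We have not determined whether the warm-up can be omitted when the initial output is far from the truth. Finally, Theorem 3 concerns density error, and does not imply a gap in weaker criteria such as the continuous ranked probability score.

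## 6 Appendix

Constants hidden in $\lesssim$ may depend on $d,g,K,r,f_0$ and $\alpha$, but never on $m,n,t_0$ or $T$. Since $1/2\le\gamma<1$, we can fix
$$\lambda\in(1/2,\,1-\gamma/2),\qquad\text{so that }\lambda<3/4.$$
We use dyadic product estimates and time-integrated regularity estimates in the style of Da Prato and Grisvard (1975) and Bahouri et al. (2011). We prove the versions needed, because they must be uniform in $m$.

### 6.1 The Gradient

Give each point of the *bin grid* $\{1,\dots,m\}$ mass $1/m$. Give point $j$ of the *cut grid* $\{1,\dots,m-1\}$ mass $a_j/m$, where $a_j=c_j(1-c_j)$. Define $Hu=S(u-\langle u\rangle)/a$, a map from functions on the bin grid to functions on the cut grid. Its adjoint $H^*v$ is the centered version of $i\mapsto m^{-1}\sum_{j\ge i}v_j$.

For positive $p$ with $\langle p\rangle=1$, put
$$C_pu=pu-p\langle pu\rangle,\qquad \omega_p=\frac{a}{F(1-F)}.$$
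The operator $C_p$ is symmetric and annihilates constants. On centered functions it has inverse $u\mapsto u/p-\langle u/p\rangle$. Because $F=c+aHp$,
$$1/\omega_p=\{1+(1-c)Hp\}\{1-c\,Hp\}. \tag{3}$$
From $\partial F_j/\partial z_i=p_i(1_{i\le j}-F_j)/m$ we get
$$\nabla\ell(z;q)=C_pH^*\omega_pH(p-q). \tag{4}$$

**Lemma 1.** *(a) For $1\le k<m$, $H^*H\varphi_k=\varphi_k/\{k(k+1)\}$. Moreover, $\sqrt{k(k+1)}\,H\varphi_k$ is the orthonormal polynomial of degree $k-1$ on the cut grid.*

*(b) Polynomials of degree less than $N$ satisfy $\|u\|_\infty\lesssim N^\nu\|u\|$, where $\nu=1$ on the bin grid and $\nu=2$ on the cut grid.*

*Proof.* (a) The operator
$$(\mathcal Lu)_i=i(m-i)(u_i-u_{i+1})+(i-1)(m-i+1)(u_i-u_{i-1})$$
is symmetric and sends $i^k$ to $k(k+1)i^k$ plus lower powers. Hence $\mathcal L\varphi_k=k(k+1)\varphi_k$. If $h$ is centered and $u=H^*Hh$, then $u_j-u_{j+1}=(Sh)_j/(ma_j)$, so $\mathcal Lu=h$. This gives the eigenvalues and the orthonormality. Also $S\varphi_k$ is a polynomial of degree $k+1$ vanishing at $0$ and $m$, so $H\varphi_k$ has degree $k-1$.

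(b) Let $u$ have degree at most $k$ on the bin grid, where $k\ge1$, and put $h=\mathcal Lu$. Then $\|h\|\lesssim k^2\|u\|$, and Cauchy–Schwarz gives
$$|u_j-u_{j+1}|\lesssim m^{-1}\min(c_j,1-c_j)^{-1/2}k^2\|u\|.$$
On any window of $\lceil m/k^2\rceil$ consecutive bins, $u$ therefore oscillates by $O(k\|u\|)$. The minimum of $|u|$ on the window is at most $k\|u\|$. This proves the case $\nu=1$.

By (a), a polynomial $v$ of degree less than $k$ on the cut grid equals $Hu$, where $u$ is centered, has degree at most $k$, and satisfies $\|u\|\lesssim k\|v\|$. Now use $\|Hu\|_\infty\le2\|u\|_\infty$. ∎

### 6.2 Products and Reciprocals

On $\mathbb S^d$ times either grid, form blocks by degree as in Section 3, and set
$$|u|_{\sigma,\tau}=\sum_{L,N} L^\sigma N^\tau\|\Delta_{L,N}u\|,\qquad \|u\|_{\sigma,\tau}^2=\sum_{L,N} L^{2\sigma}N^{2\tau}\|\Delta_{L,N}u\|^2 .$$
Thus $|u|_\theta=|u|_{2\kappa\theta,2\theta}$. The corresponding spaces are the completions of the polynomials. The integral operator $K$, taken with respect to the uniform measure, is an isomorphism that raises $\sigma$ by $2\kappa$. By Lemma 1, $H$ and $H^*$ are isomorphisms between centered bin functions and cut functions, and each raises $\tau$ by one.

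We often use the following *corner argument*. If an operator $A$ is bounded in either norm with indices $(\sigma,\tau)$, then
$$\|\Delta_{L,N}A\Delta_{L',N'}\|\lesssim(L'/L)^\sigma(N'/N)^\tau.$$
Suppose this holds at the four corners of a rectangle. At any interior point, choosing the best corner for each pair of blocks gives geometric decay off the diagonal. By Schur's test, $A$ is bounded there in both norms.

Call a family of functions, possibly on grids of different sizes, *regular* in a norm if it is bounded and can be approximated uniformly, to any accuracy, by polynomials of bounded degree.

**Lemma 2.** *Let $\sigma_0>d/2$ and $\tau_0>\nu$.*

*(a) We have $\|u\|_\infty\lesssim|u|_{\sigma_0,\tau_0}$. For $-\sigma_0<\sigma\le\sigma_0$ and $-\tau_0<\tau\le\tau_0$,*
$$|uv|_{\sigma,\tau}\lesssim|u|_{\sigma_0,\tau_0}|v|_{\sigma,\tau}.$$
*In the interior of this range, also $\|uv\|_{\sigma,\tau}\lesssim|u|_{\sigma_0,\tau_0}\|v\|_{\sigma,\tau}$.*

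*(b) If a family is regular in $|\cdot|_{\sigma_0,\tau_0}$ and bounded below by a positive constant, then its reciprocals form a regular family.*

*Proof.* (a) Spherical polynomials of degree less than $2L$ satisfy $\|u\|_\infty\lesssim L^{d/2}\|u\|$. Together with Lemma 1(b), this gives the first claim.

Let $u_i$ lie in block $(L_i,N_i)$ for $i=1,2,3$. Degrees add under multiplication. So $\int u_1u_2u_3$ vanishes unless the two largest $L_i$ are within a factor of two of each other, and likewise the two largest $N_i$. Moreover,
$$\Big|\int u_1u_2u_3\Big|\lesssim(\min L_i)^{d/2}(\min N_i)^\nu\prod_i\|u_i\|.$$
To see this, apply the sup-norm bound in $x$ to the factor with the smallest $L_i$ and the bound in $j$ to the factor with the smallest $N_i$. Then use Cauchy–Schwarz and Fubini's theorem.

It now suffices to bound
$$\sum_{N_3}N_3^\tau(\min N_i)^\nu N_1^{-\tau_0}N_2^{-\tau}$$
uniformly in $N_1,N_2$, where the sum runs over the permitted $N_3$. The sum in $L$ is the same with $d/2$ in place of $\nu$. There are three cases.

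- If $N_1\ll N_2$, the sum is $O(N_1^{\nu-\tau_0})$.
- If $N_2\ll N_1$, it is $O(N_1^{\tau-\tau_0}N_2^{\nu-\tau})=O(N_2^{\nu-\tau_0})$.
- If $N_1\asymp N_2$, it is $O\{(N_1^{\nu-\tau_0}+N_1^{-\tau_0-\tau})\log 2N_1\}$.

All three are bounded. The last claim of (a) follows from the corner argument.

(b) Suppose $b\le u\le b'$, and put $v=1-u/b'$. Write $v=v_1+v_2$, where $v_1$ has bounded degree and $|v_2|_{\sigma_0,\tau_0}\le\epsilon$. The degree of $v_1^i$ is $O(i)$, so $|v_1^i|_{\sigma_0,\tau_0}\le C_\epsilon(1+i)^{\sigma_0+\tau_0}\|v_1\|_\infty^i$. The binomial formula and (a) give
$$|v^j|_{\sigma_0,\tau_0}\le C_\epsilon(1+j)^{\sigma_0+\tau_0}(1-b/b'+C\epsilon)^j.$$
For small $\epsilon$, the series $b'/u=\sum_jv^j$ thus converges uniformly over the family. Each of its terms is regular by (a). ∎

Products with elements of negative order are defined by continuity. For a finite measure in $x$ this agrees with the usual product, since the block series of the multiplier converges uniformly.

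### 6.3 Linear Stability

Bin averaging contracts $L^2$ norms and does not raise polynomial degree. Hence $|\bar f|_r\lesssim|f|_r$, and the densities
$$\pi_s=1+s(\bar f_0-1),\qquad 0\le s\le1,\quad m\ge2,$$
form a regular family in $|\cdot|_r$. They are bounded below by some $b>0$, which also gives $1/\omega_{\pi_s}\ge b^2$. By (3) and Lemma 2, the family $1/\pi_s$ is regular in $|\cdot|_r$, and the families $\omega_{\pi_s}^{\pm1}$ are regular in $|\cdot|_{2\kappa r,2r+1}$.

On centered functions define
$$B(p)=C_p\,K\,g\,C_pH^*\omega_pH .$$
Below, $p$ and $p'$ have mean one over the bins, and $\varepsilon_0$ is a sufficiently small constant.

**Lemma 3.** *Let $\rho\in\{\lambda,r\}$ and $1-\rho<\theta\le\rho$. If $p$ and $p'$ are within $2\varepsilon_0$ of some $\pi_s$ in $|\cdot|_\rho$, then*
$$|B(p)u|_\theta\lesssim|u|_{\theta-1},\qquad |\{B(p)-B(p')\}u|_\theta\lesssim|p-p'|_\rho|u|_{\theta-1}.$$
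*Also $|B(\pi_s)^{-1}u|_{\theta-1}\lesssim|u|_\theta$, and these inverses preserve regularity. Finally, $\|B(\pi_s)u\|_{\sigma,\tau}\asymp\|u\|_{\sigma-2\kappa,\tau-2}$ when $2\kappa(1-r)<\sigma<2\kappa r$ and $|\tau|<2r$.*

*Proof.* By (3) and a Neumann series around $\pi_s$, the map $p\mapsto\omega_p$ is bounded and Lipschitz into the space with indices $(2\kappa\rho,2\rho+1)$.

Read $B(p)$ from right to left. The multiplier $\omega_p$ acts at indices $(2\kappa(\theta-1),2\theta-1)$. Next, $gC_p$ acts at $(2\kappa(\theta-1),2\theta)$. The last $C_p$ acts at $(2\kappa\theta,2\theta)$. Lemma 2 covers all three, which gives the first two bounds.

Each factor of $B(\pi_s)$ has an inverse acting at the same indices. These inverses are composed of maps that are diagonal in the polynomial bases and multiplications by regular families. This proves the claims about $B(\pi_s)^{-1}$. The Hilbert norm statement follows in the same way. ∎

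The next lemma is the main estimate. Its constant does not grow with time.

**Lemma 4.** *Let $(\theta,\rho)$ be $(0,r)$, $(r,r)$ or $(\lambda,\lambda)$. Let $s(t)\in[0,1]$ be nondecreasing, and let $p_t$ be continuous with $|p_t-\pi_{s(t)}|_\rho\le\varepsilon_0$. Every centered solution of $\dot u=-B(p_t)u+h$ satisfies, for $t'\le t$,*
$$|u_t|_\theta+\int_{t'}^t|u|_{\theta-1}\lesssim|u_{t'}|_\theta+\int_{t'}^t|h|_\theta . \tag{5}$$
*If $\rho=r$ and $h=0$, then for every $\theta\in[0,r]$,*
$$|u_t|_\theta\lesssim(1+t-t')^{\theta-r}|u_{t'}|_r. \tag{6}$$

*Proof. Step 1: a frozen coefficient, in Hilbert norms.* Fix $p=\pi_s$, and write $B=B(p)$ and $M=gC_pH^*\omega_pHC_p$. Then $B=C_p(KM)C_p^{-1}$. The operator $M$ is symmetric in $L^2$, and for centered $z$,
$$(Mz,z)\asymp\|HC_pz\|^2\asymp\|z\|_{0,-1}^2. \tag{7}$$

Fix $\theta_0\in[-1/2,1/2]$ and take $(\sigma,\tau)$ close to $(2\kappa\theta_0,2\theta_0)$. Since $r>3/2$, we have $|\sigma-\kappa|<2\kappa r$ and $|\tau|<2r-1$. For $\beta\in(0,1]$, let $W$ multiply the component of degrees $(l,k)$ by $(1+\beta l)^{\sigma-\kappa}(1+\beta k)^\tau$. We claim that, uniformly in $m$ and $s$,
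$$\|(WMW^{-1}-M)z\|_{0,1}\le o(1)\|z\|_{0,-1}\qquad\text{as }\beta\to0. \tag{8}$$

Obtain $M_1$ from $M$ by replacing $g$, $p$ and $\omega_p$ with polynomials of bounded degree that approximate them within $\epsilon$. By Lemma 2, $M-M_1$ has norm $O(\epsilon)$ from indices $(\sigma',\tau'-1)$ to $(\sigma',\tau'+1)$, whenever $|\sigma'|<2\kappa r$ and $|\tau'|<2r-1$. Conjugation by $W$ multiplies its block norms by at most a constant times
$$\max(L/L',L'/L)^{|\sigma-\kappa|}\max(N/N',N'/N)^{|\tau|},$$
uniformly in $\beta$. The off-diagonal decay from the corner argument absorbs this factor. So $M-M_1$ contributes $O(\epsilon)$ to (8).

The operator $M_1$ changes $l$ and $k$ by bounded amounts. It is therefore a sum of boundedly many bands, each of bounded norm. On each band, conjugation by $W$ multiplies the entries by $1+O_\epsilon(\beta)$. So $M_1$ contributes $O_\epsilon(\beta)$, and (8) follows.

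Fix $\beta$ small. The inner product $[z,z']=(K^{-1}Wz,Wz')$ defines a norm equivalent to $\|\cdot\|_{\sigma,\tau}$, and $[KMz,z]=(WMW^{-1}Wz,Wz)$. By (7) and (8), the complex numerical range of $KM$ lies in the sector $|\arg|\le\pi/6$. Hence $e^{-tKM}$ is a contraction for complex $t$ with $|\arg t|\le\pi/3$. Cauchy's formula and conjugation by $C_p$ give
$$\|B^je^{-tB}u\|_{\sigma,\tau}\lesssim t^{-j}\|u\|_{\sigma,\tau},\qquad j=0,1,2,\quad t>0. \tag{9}$$

*Step 2: a frozen coefficient, in the norms $|\cdot|_\theta$.* Let $u$ lie in a single centered block, of weight $w$. Because $|\theta_0|<r-1$, Lemma 3 gives
$$\|Bu\|_{\sigma,\tau}\lesssim w^{-1}\|u\|_{\sigma,\tau},\qquad \|B^{-1}u\|_{\sigma,\tau}\lesssim w\|u\|_{\sigma,\tau}.$$
Write $Be^{-tB}u$ both as $e^{-tB}Bu$ and as $B^2e^{-tB}B^{-1}u$. Then (9) and the corner argument give
$$|e^{-tB}u|_{\theta_0}\lesssim|u|_{\theta_0},\qquad |Be^{-tB}u|_{\theta_0}\lesssim\min(w^{-1},wt^{-2})\,|u|_{\theta_0}.$$
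Integrate over $t$ and sum over blocks. Using $|Bv|_\theta\asymp|v|_{\theta-1}$, we obtain for all centered $u$
$$\sup_t|e^{-tB}u|_\theta+\int_0^\infty|e^{-tB}u|_{\theta-1}\,dt\lesssim|u|_\theta \tag{10}$$
at $\theta=\theta_0$. Applying (10) to $B^{-1}u$ raises $\theta$ by one, as long as the new value is at most $r$. Thus (10) holds for every $\theta\in[0,r]$. Duhamel's formula now gives (5) for a frozen coefficient.

*Step 3: a moving coefficient.* Split time into boundedly many intervals, on each of which $p_t$ stays within $2\varepsilon_0$ of a single $\pi_s$. On such an interval, treat $\{B(\pi_s)-B(p_t)\}u$ as extra forcing. By Lemma 3 its norm is $O(\varepsilon_0|u|_{\theta-1})$, which the left side of (5) absorbs. Concatenating the intervals proves (5).

*Step 4: decay.* Take $t'=0$ and $|u_0|_r=1$. By (5), $|u_t|_r\lesssim1$. Hölder's inequality then gives $|u_t|_0^{1+1/r}\lesssim|u_t|_{-1}$. Applying (5) twice with $\theta=0$, we get
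$$t\,|u_{2t}|_0^{1+1/r}\lesssim\int_t^{2t}|u|_{-1}\lesssim|u_t|_0 .$$
So $y(t)=t^r|u_t|_0$ satisfies $y(2t)\lesssim y(t)^{r/(r+1)}$. It is bounded on $(0,1]$, and hence for all $t$. This is (6) for $\theta=0$. The other values of $\theta$ follow from Hölder's inequality. ∎

### 6.4 The Population Flow

Put $q_t=1+s(t)(\bar f-1)$. The softmax has derivative $C_p$, so by (4) the population version of (1) is $\dot p=-B(p)(p-q_t)$ with $p_0=1$. The residual $e_t=p_t-q_t$ solves
$$\dot e=-B(p)e-\dot s\,(\bar f-1),\qquad e_0=0. \tag{11}$$
By Lemma 3, the solution exists in $|\cdot|_r$ for as long as $|p_t-\pi_{s(t)}|_r\le\varepsilon_0/2$. We show that this holds for all $t$. Since $|q_t-\pi_{s(t)}|_r\lesssim\varepsilon$, it is enough to keep $|e_t|_r$ small.

The family $B(\pi_s)^{-1}(\bar f_0-1)$ is regular in $|\cdot|_{r-1}$ and has a bounded $s$-derivative in that norm. Let $v_s$ be its truncation to blocks of weight at most $D$, where $D=D(\varepsilon)\ge1$ makes the truncation error at most $\varepsilon$. Then $|v_s|_{r-1}\lesssim1$ and $|v_s|_r+|\partial_sv_s|_r\lesssim D$.

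On $[0,t_0]$, the function $u=e+v_{s(t)}/t_0$ solves
$$\dot u=-B(p)u+t_0^{-1}\{B(p)v_s-(\bar f-1)\}+t_0^{-2}\partial_sv_s .$$
By Lemma 3, the term in braces has $|\cdot|_r$ norm $O(|e|_r+\varepsilon)$. So (5) gives
$$|e_t|_r\lesssim D/t_0+\varepsilon+t_0^{-1}\int_0^t|e|_r ,$$
with a constant independent of $D$ and $\varepsilon$. Gronwall's inequality yields $|e_t|_r\lesssim D/t_0+\varepsilon$ on $[0,t_0]$. After $t_0$ there is no forcing, so (5) extends this bound to later times. Choose $\varepsilon$ small, and then set $t_*=D/\varepsilon$. For $t_0\ge t_*$, the solution never leaves the required neighborhood.

In the version without a warm-up, $|e_0|_r\lesssim\varepsilon$ and (5) gives the same conclusion directly. For that version, read $t_0=0$ below.

We record three consequences:
$$\int_0^\infty|e|_{\lambda-1}\lesssim1,\qquad |e_T|_0\lesssim T^{-r},\qquad \int_0^T\big(|e_t|_\lambda+t|e_t|_{\lambda-1}\big)\,dt\lesssim T^{1/4}. \tag{12}$$
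The first is (5) applied to (11). The second is (6), started at time $t_0\le T^{1/4}$. For the third, (5) and (6) give, for $t\ge t_0$,
$$\int_t^\infty|e|_{\lambda-1}\lesssim|e_t|_\lambda\lesssim(1+t-t_0)^{-3/4}.$$
Both quantities are $O(1)$ for $t\le t_0$. Integrate over $t\in[0,T]$ and use Fubini's theorem.

### 6.5 Proof of Theorem 1

*The noise.* Regard measures in $x$ as generalized densities with respect to the uniform measure, and put
$$\xi=\frac1{ng}\sum_i\delta_{X_i}-1,\qquad \eta=\frac1{ng}\sum_i\delta_{X_i}\{q^i-\bar f(\cdot|X_i)\}.$$
Since $f$ and $1/g$ are bounded, the pairing of $\xi$ or $\eta$ with a polynomial $\chi$ has mean zero and variance $O(\|\chi\|^2/n)$. A block has dimension $O(L^dN)$, and $L^dN\le w_{L,N}^\gamma$. Hence
$$E\big(|\xi|_{\lambda-1}+|\eta|_{\lambda-1}\big)\lesssim n^{-1/2}\sum_{L,N}w_{L,N}^{\lambda-1+\gamma/2}\lesssim n^{-1/2}.$$
We work on an event of probability at least $1-\alpha/2$ on which both norms are $O(n^{-1/2})$. Since $\lambda>1/2$, Lemma 2 gives $|\xi u|_{\lambda-1}\lesssim n^{-1/2}|u|_\lambda$ on this event.

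Let $\hat p_t$ be the softmax of $z_t$. A point mass has block norms $O(L^{d/2})$, so $|K(\cdot,X_i)|_\lambda<\infty$. By Lemma 2, $\hat p_t$ is then a $C^1$ curve in $|\cdot|_\lambda$. Put $\delta=\hat p-p$. By (1) and (4),
$$\dot\delta=-B(\hat p)\{(1+\xi)(e+\delta)-s\eta\}+B(p)e,\qquad\delta_0=0. \tag{13}$$

*A rough bound.* Rewrite (13) as
$$\dot\delta=-B(\hat p)\delta-\{B(\hat p)-B(p)\}e-B(\hat p)\{\xi(e+\delta)-s\eta\}.$$
As long as $|\delta|_\lambda\le\varepsilon_0/2$, Lemma 4 applies along $\hat p_t$ with $\theta=\rho=\lambda$. The forcing has norm $O(|\delta|_\lambda|e|_{\lambda-1}+n^{-1/2})$. Gronwall's inequality and (12) give
$$|\delta_t|_\lambda+\int_0^t|\delta|_{\lambda-1}\lesssim t/\sqrt n. \tag{14}$$
If $T\le\sqrt n/C_\alpha$ with $C_\alpha$ large, then $|\delta|_\lambda$ cannot reach $\varepsilon_0/2$. So (14) holds on all of $[0,T]$.

*The linear response.* Now rewrite (13) as $\dot\delta=-B(p)\delta+B(p)\eta+h$, where
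$$h=-\{B(\hat p)-B(p)\}(e+\delta-s\eta)-B(\hat p)\{\xi(e+\delta)\}-(1-s)B(p)\eta .$$
By Lemma 3,
$$|h|_\lambda\lesssim|\delta|_\lambda\big(|e|_{\lambda-1}+|\delta|_{\lambda-1}+n^{-1/2}\big)+n^{-1/2}\big(|e|_\lambda+1_{t\le t_0}\big).$$
So (12) and (14) give
$$\int_0^T|h|_\lambda\lesssim T^{1/4}/\sqrt n+T^2/n.$$
Let $U(t,t')$ be the solution operator of $\dot u=-B(p_t)u$, and put $V=\int_0^TU(T,t)B(p_t)\,dt$. This operator is nonrandom. Duhamel's formula and (5) give
$$\|\delta_T-V\eta\|\le|\delta_T-V\eta|_\lambda\lesssim T^{1/4}/\sqrt n+T^2/n. \tag{15}$$

*The variance.* Let $u$ lie in a centered block of weight $w$. Since $\partial_tU(T,t)=U(T,t)B(p_t)$, we have $Vu=u-U(T,0)u$. So $|Vu|_0\lesssim\|u\|$ by (5). The integral defining $V$ also gives $|Vu|_0\lesssim T|u|_{-1}=(T/w)\|u\|$.

The covariance of $\eta$ is at most $C/n$ times the identity. Truncating $\eta$ to finitely many blocks and applying Fatou's lemma, we obtain
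$$E\|V\eta\|^2\lesssim\frac1n\sum_{L,N}L^dN\min(1,T/w_{L,N})^2\lesssim\frac{T^\gamma}n. \tag{16}$$
The last step is a dyadic summation. It uses $\gamma<2$ and, since $\kappa\ne d$,
$$\sum_{w_{L,N}\le t}L^dN\lesssim\sqrt t\sum_{L^{2\kappa}\le t}L^{d-\kappa}\lesssim t^\gamma .$$

*Conclusion.* We have
$$\hat f_T-f=e_T+V\eta+(\delta_T-V\eta)+(\bar f-f).$$
Markov's inequality for polynomials gives $\|\partial_y\Delta_{L,N}f\|\lesssim N^2\|\Delta_{L,N}f\|$. Hence $\|\bar f-f\|\lesssim\|\partial_yf\|/m\lesssim1/m$. By (16), $\|V\eta\|^2\lesssim T^\gamma/n$ with probability at least $1-\alpha/2$.

Combine these bounds with (12) and (15). Since $T^{1/2}\le T^\gamma$ and $g$ is bounded, this proves (2). For $T=n^{1/(2r+\gamma)}$, we have $T^4/n^2\le T^\gamma/n$ because $r\ge2-\gamma$. ∎

### 6.6 Proofs of Theorems 2 and 3

We use Assouad's argument [Tsybakov (2009)] in the following form. Suppose the sampling laws are indexed by $o\in\{\pm1\}^D$, and laws differing in one coordinate have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, any estimate of $o$ gets each coordinate wrong with probability at least $1/4$, on average over $o$. So for some $o$, at least $D/8$ coordinates are wrong with probability at least $1/7$.

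*Proof of Theorem 2.* Choose a block of weight $w\asymp n^{1/(2r+\gamma)}$. Take it of the form $(L,2)$ if $\gamma=d/(2\kappa)$, and of the form $(1,N)$ otherwise. It has an orthonormal basis $\chi_1,\dots,\chi_D$ with $D\asymp w^\gamma$, and each $\chi_i$ integrates to zero in $y$. Put
$$f_o=f_0+c\,n^{-1/2}\sum_io_i\chi_i.$$
Then $\|f_o-f_0\|_\infty\lesssim|f_o-f_0|_r\lesssim c$. For small $c$, each $f_o$ is therefore a conditional density in the required ball, bounded away from zero. Neighboring sampling laws have divergence $O(c^2)$.

Estimate $o_i$ by the sign of the $\chi_i$ coefficient of $\hat f-f_0$. If $D/8$ signs are wrong, then $\mathrm{ISE}(\hat f)\gtrsim D/n\asymp n^{-2r/(2r+\gamma)}$. ∎

*Proof of Theorem 3.* We apply Assouad's argument to relabelings of one distribution. Ng (2004) similarly derives lower bounds from the invariance of a learning algorithm. In this proof, norms in $x$ are taken in $L^2(P_X)$, and constants may depend on $f$.

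Polynomials of degree less than $2N$ on $[0,1]$ satisfy $\|P'\|_\infty\lesssim N^3\|P\|$. Since $2r>3$, the map $y\mapsto f(y|\cdot)$ is $C^1$ into $L^2(P_X)$. It is not constant, so on some interval $I$ its derivative stays within $\|v\|/2$ of a fixed $v\ne0$. For points and bins inside $I$, it follows that
$$\|f(y|\cdot)-f(y'|\cdot)\|\asymp|y-y'|,\qquad\|\bar f_j-\bar f_{j'}\|\asymp|j-j'|/m .$$
The first relation gives $\|f-\bar f\|^2\gtrsim m^{-2}$ for large $m$. The same bound holds for the finitely many other $m$, because $f$ is continuous and not constant in $y$.

We have $\mathrm{ISE}(\hat f)=\|f-\bar f\|^2+\|\hat f-\bar f\|^2$. Put $k=\lfloor c\,m\min(1,\sqrt{m/n})\rfloor$ with $c$ small. If $k=0$, then $\min(1,m/n)\lesssim m^{-2}$ and the proof is complete.

Otherwise, $I$ contains $D\asymp m$ disjoint pairs of bins $(j,j+k)$. For $o\in\{\pm1\}^D$, obtain $\bar f^{\,o}$ from $\bar f$ by swapping the pairs with $o_i=-1$. Since $f$ is bounded below, neighboring laws of $(X_i,J_i)_{i\le n}$ have divergence $O(nk^2/m^3)=O(c^2)$.

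Estimate $o_i$ by whichever ordering of pair $i$ is closer to $\hat f$. Each wrong coordinate adds at least a constant times $k^2/m^3$ to $\|\hat f-\bar f^{\,o}\|^2$. So for some $o$, with probability at least $1/7$,
$$\|\hat f-\bar f^{\,o}\|^2\gtrsim k^2/m^2\gtrsim\min(1,m/n).$$
For an order-blind procedure, the law of this error is the same for every $o$. The bound therefore holds for $\bar f$ itself. ∎
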